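\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\ty}{\tilde y}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{Exact Error Exponents of Perceptron Codes\\ under Matrix--Vector Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We evaluate the error exponents of lossy compression by a perceptron with Gaussian connections, for encoders that may multiply the connection matrix by $o(M)$ adaptively chosen vectors, $M$ being the message length. The source is memoryless with a finite alphabet, the transfer function is piecewise constant, the permissible distortion is positive, and probabilities are averaged over the code ensemble. We prove that the best success exponent of such encoders is given by a Parisi-type variational formula, and that it is approached in time linear in the size of the matrix. For even transfer functions the same formula gives the best failure exponent at its points of continuity. For a given message type, the exponent meets the first-moment bound exactly when the state evolution of belief propagation is not blocked. Consequently, at sufficiently low rates, linear-time encoders come arbitrarily close to the optimal success exponent of the unbiased binary source under Hamming distortion. For a biased source, every fixed transfer function leaves a gap at every rate below the rate-distortion function.
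\end{abstract}

\section{Introduction}

The reliability of a lossy compression code of length $M$ is measured by two exponents. One governs the probability of failure when the rate is sufficient, and the other the probability of success when it is not. Their optimal values are classical \cite{Marton,CK}. Hosaka, Kabashima and Nishimori proposed a code that stores only the connection matrix of a non-monotonic perceptron \cite{HKN}. Using the replica method, Hosaka and Kabashima found that it has the optimal exponents in most cases, provided that compression is done by exhaustive search \cite{HK}. They left the exponents of practical encoding algorithms as an open problem, and later proposed an encoder based on belief propagation (BP) \cite{HKBP}.

Much has since been learned about the \emph{typical} performance of algorithms for perceptrons. Huang, Sellke and Sun characterized what Lipschitz algorithms can reach by a stochastic control problem \cite{HSS}; see also Montanari and Zhou \cite{MZ}. For the zero-margin storage problem, Zhang and Sun reduced the threshold to a family of remaining-variance inequalities \cite{ZS}, and this threshold has also been related to query complexity \cite{QC}. In estimation, message passing is optimal among first-order methods \cite{CMW}. These results locate the point beyond which success becomes unlikely. To our knowledge, they do not give the exact rate at which its probability then decays. Such rates are known for the true ground state of mixed $p$-spin glasses \cite{CGKLM}, where no algorithm is involved.

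Here we determine this rate for all encoders that use $o(M)$ matrix--vector products, with unlimited computation between them. This query model is familiar from lower bounds for eigenvector computation \cite{SER}. It contains the BP encoder in its reduced form \cite{HKBP}, as well as gradient, Krylov and approximate message passing methods run for $o(M)$ iterations. It does not contain all polynomial-time algorithms. The description of an algorithm by two scalar processes comes from \cite{HSS,ZS}, and alternating products realize such processes in \cite{ZS}, following the incremental method of \cite{Montanari}. The new ingredients are an exact price for violating the variance inequalities, and an encoder that pays no more than this price by postponing some of its queries.

Section 2 defines the code and the encoders. In \S3 we introduce the variational formula and state the main theorems, which are proved in \S4. In \S5 we compare the result with the optimal exponents, and apply it to binary sources and to the recovery of a planted vector. Section 6 is a summary.

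\section{Perceptron Codes and Error Exponents}

A message $\by=(y^1,\dots,y^M)$ has independent letters with distribution $P$ on a finite alphabet $Y$. Its empirical distribution is called its type. The reproduction alphabet $\tilde Y$ is finite. The distortion satisfies $0\le d(y,\ty)\le d_{\max}$ and $\min_{\ty}d(y,\ty)=0$ for each $y$, and it is additive over letters.

A code is an $M\times N$ matrix $A$ of independent standard Gaussian variables, where $N/M\to R\in(0,\infty)$. It maps $\bs\in\{\pm1\}^N$ to
\[
\ty^\mu(\bs)=f\bigl((A\bs)_\mu/\sqrt N\bigr),\qquad \mu=1,\dots,M .
\]
The transfer function $f:\mathbb R\to\tilde Y$ is fixed. We assume throughout that it has finitely many discontinuities and takes each value on some interval of positive length.

A \emph{$T$-query encoder} knows $\by$ and has private random coins, but does not see $A$. It makes $T$ adaptive queries, each of which returns $Av$ or $A^{\top}u$ for a vector of its choice, and then outputs $\bs$. We call it \emph{practical} if $T$ does not depend on $M$ and the total work, including the products, is $O(MN)$. An arithmetic operation or a random sample counts as one unit of work.

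For a permissible distortion $D>0$, let $P_{\rm S}(\by)$ be the probability, over $A$ and the coins, that $d(\by,\tilde{\by}(\bs))\le MD$. Let $\an{P_{\rm S}}$ be its average over $\by$, and let $\an{P_{\rm F}}=1-\an{P_{\rm S}}$. As in \cite{HK}, we seek the exponential decay rates of these ensemble averages. Relative entropy, in nats, is denoted by $KL$.

\section{Variational Approach to Error Exponents}

\subsection{Row and column processes}

Filtrations are taken to be complete and right-continuous.

A \emph{row process} consists of a filtration $(\mathcal F_t)_{0\le t\le1}$, a standard Brownian motion $B$ in this filtration, an $\mathcal F_0$-measurable letter $y$, and a displacement $V\in L^2(\mathcal F_1)$. Put $V_t=\E[V|\mathcal F_t]$. The field, the distortion and the variance measure of the process are
\[
X=B_1+V,\qquad \Delta=\E\,d(y,f(X)),\qquad \nu([0,t])=\E V_t^2 .
\]

A \emph{column process} consists of a filtration $(\mathcal G_\tau)_{\tau\ge0}$, a standard Brownian motion $W$ in this filtration, and a $\mathcal G_\infty$-measurable sign $s\in\{\pm1\}$. Put $m_\tau=\E[s|\mathcal G_\tau]$ and $q(\tau)=\E m_\tau^2$. Define $c\in L^2(0,\infty)$ by
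\[
\E\Bigl[s\int\theta\,dW\Bigr]=\int\theta\,c\,d\tau\qquad\text{for all deterministic }\theta\in L^2 .
\]
Let $\kappa$ be the image of the measure $c^2d\tau$ under $q$. If $\theta$ is supported in $(a,b]$, then $s$ may be replaced by $m_b-m_a$ above, so $\int_a^bc^2\le q(b)-q(a)$. Hence $\kappa$ is at most Lebesgue measure on $[0,1]$.

Informally, $\nu$ records when the encoder decides on its corrections to the fields, and $R\kappa$ records when the signs can supply corrections. We measure the mismatch by
\begin{equation}\label{eq:C}
C(\nu,\kappa)=\sup_{L}\ \frac12\int_{[0,1]}\frac{d\nu(t)-R\,d\kappa(t)}{L(t)},\qquad L(t)=1-t+\ell(t),
\end{equation}
where $\ell:[0,1]\to(0,\infty]$ ranges over the nonincreasing functions. Taking $\ell\equiv\infty$ shows that $C\ge0$. For a distribution $U$ on $Y$, we define
\begin{equation}\label{eq:I}
I(U,D)=\inf\{C(\nu,\kappa):\ y\sim U,\ \Delta\le D\},
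\end{equation}
the infimum being over row and column processes.

\subsection{The error exponents}

\begin{theorem}\label{th:main}
Let $D>0$, and let $\by_M$ be messages whose types converge to $U$.

\noindent{\rm(a)} Every sequence of encoders with $T=o(M)$ queries satisfies
\[
\liminf_{M\to\infty}-\frac1M\ln P_{\rm S}(\by_M)\ge I(U,D).
\]
{\rm(b)} For each $\varepsilon>0$ there is a practical encoder, the same for all such sequences, with
\[
\limsup_{M\to\infty}-\frac1M\ln P_{\rm S}(\by_M)\le I(U,D)+\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{th:AB}
For $D>0$ put
\[
\alpha_B(D)=\min_U\{KL(U\|P)+I(U,D)\},\qquad
\alpha_A(D)=\inf\{KL(U\|P):\ I(U,D)>0\}.
\]
{\rm(a)} Encoders with $o(M)$ queries satisfy $\an{P_{\rm S}}\le e^{-M\alpha_B(D)+o(M)}$. For each $\alpha>\alpha_B(D)$, a practical encoder has $\an{P_{\rm S}}\ge e^{-M\alpha}$ for large $M$.

\noindent{\rm(b)} Encoders with $o(M)$ queries satisfy $\limsup-M^{-1}\ln\an{P_{\rm F}}\le\alpha_A(D)$. If $f$ is even, $0<D'<D$ and $\alpha<\alpha_A(D')$, then a practical encoder has $\an{P_{\rm F}}\le e^{-M\alpha}$ for large $M$.
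\end{theorem}

The function $\alpha_A$ is nondecreasing. Thus, for even $f$, it is the exact failure exponent at all but countably many $D$.

Call $[t,1]$ and $(t,1]$ \emph{final intervals}. The cost $C$ vanishes if and only if $\nu(J)\le R\kappa(J)$ for every final interval $J$. This condition is sufficient because $1/L$ is nondecreasing. For necessity, let $\ell$ be infinite outside $J$ and a large constant on $J$. These inequalities have the form found in \cite{ZS}, and eq.~(\ref{eq:C}) is the price of violating them.

\subsection{Elementary properties}

We use two standard facts. First, for probability measures $\tP,\Pr$ and an event $E$,
\begin{equation}\label{eq:ent}
\tP(E)\,\ln\frac1{\Pr(E)}\le KL(\tP\|\Pr)+\ln2 .
\end{equation}
Second, we use F\"ollmer's description of entropy on Wiener space \cite{Follmer}. The law of a Brownian motion plus an adapted drift $\int b\,dt$ has relative entropy at most $\frac12\E\int|b|^2dt$ with respect to Wiener measure. Conversely, under any law of finite relative entropy, the path is a Brownian motion plus an adapted drift for which equality holds. If the density of the law depends on finitely many increments, this drift is the logarithmic gradient of the conditional expectation of the density.

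\begin{lemma}\label{lem:basic}
{\rm(a)} For every column process and $a\ge0$, $\frac12\int_a^\infty c^2/(1-q)\,d\tau\le H(s|\mathcal G_a)$, where $H$ is conditional entropy. Consequently
\begin{equation}\label{eq:energy}
\frac12\int\frac{d\kappa}{1-t}\le\ln2,\qquad \frac12\int\frac{d\nu}{1-t}\le C(\nu,\kappa)+R\ln2 .
\end{equation}
{\rm(b)} Suppose that $\frac12\int d\nu/(1-t)\le K$. The martingale $G_t=V_0+\int_{(0,t]}dV_r/(1-r)$, $t<1$, satisfies $\int_0^1G_t\,dt=V$ and $\E\int_0^1G_t^2dt=\int d\nu/(1-t)$. The field $X$ has a density. If $\|X'-X\|_2\le\varepsilon$, then $\E\,d(y,f(X'))-\Delta\to0$ as $\varepsilon\to0$, uniformly for fixed $K$.
\end{lemma}

\begin{proof}
(a) For deterministic $\theta\in L^2$ and $\sigma=\pm1$, put
\begin{equation}\label{eq:expm}
\mathcal E_\sigma(a,b)=\exp\Bigl[\int_a^b\theta(\sigma-m)\,dW-\frac12\int_a^b\theta^2(\sigma-m)^2d\tau\Bigr].
\end{equation}
Its conditional mean given $\mathcal G_a$ is one. Substituting $\sigma=s$ gives
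\[
\E\ln\mathcal E_s(a,b)=\int_a^b\bigl[\theta c-\tfrac12\theta^2(1-q)\bigr]d\tau .
\]
With $p_\sigma=\Pr(s=\sigma|\mathcal G_a)$ we have $\E[p_s\mathcal E_s]\le\sum_\sigma\E[p_\sigma\mathcal E_\sigma]=1$. By Jensen's inequality, $\E\ln\mathcal E_s\le H(s|\mathcal G_a)$. Take $\theta=c/(1-q)$ where $q\le1-\varepsilon$, take $\theta=0$ elsewhere, and let $\varepsilon\to0$. The last inequality in (\ref{eq:energy}) follows by letting a constant $\ell$ tend to zero in (\ref{eq:C}).

(b) The two identities follow from Fubini's theorem and $\nu(\{1\})=0$. Hence the law of $X$ has relative entropy at most $K$ with respect to the standard Gaussian. If $f(X')\ne f(X)$, then either $|X'-X|>\sqrt\varepsilon$, or $X$ lies within $\sqrt\varepsilon$ of a discontinuity. The first event has probability at most $\varepsilon$. By (\ref{eq:ent}), the second has probability $O((K+1)/\ln(1/\varepsilon))$.
\end{proof}

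Let $C_\eta$ denote the supremum (\ref{eq:C}) restricted to $\ell\ge\eta$. For such $\ell$, the function $1/L$ is nondecreasing with values in $[0,1/\eta]$. Therefore $C_\eta$ changes by at most $(1+R)\varepsilon/\eta$ when the masses of all final intervals under $\nu$ and $\kappa$ change by at most $\varepsilon$.

\begin{lemma}\label{lem:trunc}
Let $0<\delta<1$ and $\eta=\delta^2$. For finite measures $\nu,\kappa$, the measure $\nu'=(1-\delta)^2\nu|_{[0,1-\delta]}$ satisfies $C(\nu',\kappa)\le C_\eta(\nu,\kappa)$. If $\nu,\kappa$ come from row and column processes, then $\nu'$ is the variance measure of $V'=(1-\delta)V_{1-\delta}$, and
\[
\|V-V'\|_2^2\le8\delta\,\bigl(C_\eta(\nu,\kappa)+R\ln2\bigr).
\]
\end{lemma}

\begin{proof}
On $[0,1-\delta]$ we have $L\ge\delta$, so $(1-\delta)^2/L\le1/(L+\eta)$. Also $-1/L\le-1/(L+\eta)$ everywhere. This proves the first claim.

Put $K=2C_\eta+2R\ln2$. Take $\ell=\eta$ on $(1-\delta,1]$ and $\ell=\infty$ before it. With (\ref{eq:energy}), this gives $\nu((1-\delta,1])\le(\delta+\eta)K$. Similarly, $\ell\equiv\eta$ gives $\nu([0,1])\le2K$. Hence $\|V-V'\|_2^2=\nu((1-\delta,1])+\delta^2\nu([0,1-\delta])\le4\delta K$.
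\end{proof}

\begin{lemma}\label{lem:reg}
For $D>0$, the function $I(U,D)$ is finite, continuous in $D$, and lower semicontinuous in $U$.
\end{lemma}

\begin{proof}
Fix $U$ and the column process. Two row processes can be mixed by an $\mathcal F_0$-measurable coin, and $C$ is convex in $\nu$. So the infimum over row processes is convex and nonincreasing in $D$.

Choose $x_y$ in the interior of an interval on which $d(y,f(\cdot))=0$, and let $V=x_y-B_{1-\delta}$. For small $\delta$ this has $\Delta\le D/2$ and $2C\le\max_yx_y^2+\ln(1/\delta)$. The convex functions above are thus uniformly bounded on $[D/2,\infty)$, and hence uniformly Lipschitz on $[D,\infty)$. The same holds for their infimum $I$.

Now let $U_n\to U$, and take nearly optimal processes for $U_n$. Reweight the row process by the $\mathcal F_0$-measurable density $U(y)/U_n(y)\le1+\varepsilon_n$, where $\varepsilon_n\to0$. Then divide $V$ by $\sqrt{1+\varepsilon_n}$. Together these operations do not increase $\nu$. By Lemma \ref{lem:basic}, the new distortion is at most $D+o(1)$. Continuity in $D$ gives $I(U,D)\le\liminf I(U_n,D)$.
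\end{proof}

\section{Assessment of the Error Exponents}

\subsection{What the queries reveal}

We may orthonormalize the queries on each side, obtaining $v_1,v_2,\ldots\in\mathbb R^N$ and $u_1,u_2,\ldots\in\mathbb R^M$. At any moment, let $\Pi$ and $\Pi'$ be the projections onto the spans of the $u$'s and the $v$'s queried so far. Then $\Pi A$ and $A\Pi'$ are known. Conditionally on the past, $(1-\Pi)A(1-\Pi')$ has the law of $(1-\Pi)A^\circ(1-\Pi')$, where $A^\circ$ is an independent copy of $A$. This is the usual Gaussian conditioning \cite{Bolthausen}.

The new information in an answer is therefore
\[
g_k=(1-\Pi)Av_k\qquad\text{or}\qquad h_j=(1-\Pi')A^\top u_j .
\]
We pad these vectors with independent standard Gaussian components in the ranges of $\Pi$ and $\Pi'$, and call the results $\tilde g_k$ and $\tilde h_j$. These are independent standard Gaussian vectors, whatever the encoder does.

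One last query ensures that $\bs$ lies in the span of the $v_k$. Writing $Av_k=g_k+\Pi Av_k$ and collecting the coefficient of each $u_j$, we obtain
\begin{equation}\label{eq:field}
\frac{A\bs}{\sqrt N}=\sum_ka_kg_k+\sum_jz_j\sqrt M\,u_j,\qquad
a_k=\frac{v_k\cdot\bs}{\sqrt N},\quad z_j=\frac{h_j\cdot\bs}{\sqrt{MN}} .
\end{equation}

\subsection{The bound for all encoders}

We prove Theorem \ref{th:main}(a). Suppose that $P_{\rm S}(\by_M)\ge e^{-M\alpha}$ along a subsequence. We must show that $I(U,D)\le\alpha$. Fix the coins at a value for which the same inequality holds. After inserting idle queries, we may assume that the order is $v_1,u_1,v_2,\dots,u_{T-1},v_T$, still with $T=o(M)$, and that (\ref{eq:field}) holds. The encoder does not see the padding.

\medskip\noindent\emph{Fixing the coefficients.}
For a fixed $\sigma\in\{\pm1\}^N$, each $h_j\cdot\sigma/\sqrt N$ is conditionally a centered Gaussian of variance at most one. A union bound over $\sigma$ gives $\Pr(|z|>K)\le2^{N+T/2}e^{-K^2M/4}$. For fixed unit vectors $x$ and $x'$, the sum $\sum_kx'_k\,x\cdot g_k$ is sub-Gaussian with variance proxy one. Using $1/4$-nets, the matrix $g=(g_1,\dots,g_T)$ satisfies $\Pr(\|g\|_{\rm op}>K\sqrt M)\le9^{M+T}e^{-K^2M/8}$. Choose $K$ so that both probabilities are $o(e^{-M\alpha})$.

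Fix $\varepsilon>0$. Bounded subsets of $\mathbb R^T$ have $\varepsilon$-nets of size $e^{O(T)}=e^{o(M)}$. Hence there are deterministic vectors $\bar a,\bar z$, with $|\bar a|=1$, such that
\[
E=\{\text{success},\ \|g\|_{\rm op}\le K\sqrt M,\ |z|\le K,\ |a-\bar a|\le\varepsilon,\ |z-\bar z|\le\varepsilon\}
\]
has probability at least $e^{-M\alpha-o(M)}$. By perturbing the net and changing the signs of some $v_k$, we may assume that every $\bar a_k>0$. Put $t_k=\bar a_1^2+\dots+\bar a_k^2$.

\medskip\noindent\emph{Conditioning on success.}
Realize $\bar a_k\tilde g_k$ as the increment over $[t_{k-1},t_k]$ of an $M$-dimensional Brownian motion. Realize $\tilde h_j$ as the increment over $[j-1,j]$ of an independent $N$-dimensional one. Reveal these pieces of path in the order of the queries. For the rest of this subsection, expectations are conditional on $E$.

By F\"ollmer's theorem, the two paths become $\boldsymbol B_t+\int\boldsymbol b\,dt$ and $\boldsymbol W_\tau+\int\boldsymbol b'\,d\tau$. Here $\boldsymbol B$ and $\boldsymbol W$ are Brownian motions under the conditional law, and
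\begin{equation}\label{eq:budget}
\frac12\E\int|\boldsymbol b|^2dt+\frac12\E\int|\boldsymbol b'|^2d\tau=-\ln\Pr(E)\le M\alpha+o(M).
\end{equation}
The conditional probability of $E$ does not depend on the padding directions, so the drifts have no components in them:
\begin{equation}\label{eq:orth}
\boldsymbol b_t\perp u_j\quad(t>t_j),\qquad \boldsymbol b'_\tau\perp v_1,\dots,v_j\quad(j-1<\tau<j).
\end{equation}
For the same reason, given all the unpadded answers, the paddings remain independent centered Gaussians.

Choose a row $\mu$ and a column $i$ uniformly at random. Let $\mathcal F_t$ contain $\mu$ and everything revealed before the row clock passes $t$. Define a row process by
\[
y=y^\mu,\qquad B=\boldsymbol B^\mu,\qquad V=\sum_j\bar z_j\hat u_j+\int_0^1b_t\,dt,
\]
where $\hat u_j=\sqrt M\,u_j^\mu$ and $b=\boldsymbol b^\mu$. The $\hat u_j$ are orthonormal in $L^2$, and $\hat u_j$ is $\mathcal F_{t_j}$-measurable. Define $\mathcal G_\tau$ in the same way from $i$ and the column clock. Put $s=s_i$ and $W=\boldsymbol W^i$, continued independently after time $T-1$. Fix $\eta>0$ and a function $L$ with $\ell\ge\eta$. To bound $C_\eta$, it suffices to consider finite $\ell$.

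\medskip\noindent\emph{The row inequality.}
We claim that
\begin{equation}\label{eq:row}
\int\frac{d\nu}L\le\E\int b^2dt+\sum_j\frac{\bar z_j^2}{L(t_j)} .
\end{equation}
Let $Z_t=V_0/L(0)+\int_{(0,t]}dV_r/L(r)$ and $\lambda([0,t])=\E Z_t^2$. Then $\E[Z_1V]=\int L\,d\lambda=\int d\nu/L$. Put $x_j=\E[Z_1\hat u_j]$, which equals $\E[Z_t\hat u_j]$ for $t\ge t_j$. Bessel's inequality gives $\sum_{t_j\le t}x_j^2\le\lambda([0,t])$. Since $\ell$ is nonincreasing, it follows that $\sum_j\ell(t_j)x_j^2\le\int\ell\,d\lambda$. By (\ref{eq:orth}),
\[
2\E[Z_1b_t]=2\E\Bigl[\Bigl(Z_t-\sum_{t_j<t}x_j\hat u_j\Bigr)b_t\Bigr]\le\E b_t^2+\lambda([0,t])-\sum_{t_j<t}x_j^2 .
\]
Integrating over $t$, we obtain
\begin{align*}
2\E[Z_1V]&\le2\sum_j\bar z_jx_j+\E\int b^2dt+\int(1-t)\,d\lambda-\sum_j(1-t_j)x_j^2\\
&\le\E\int b^2dt+\int L\,d\lambda+\sum_j\bigl[2\bar z_jx_j-L(t_j)x_j^2\bigr].
\end{align*}
Each bracket is at most $\bar z_j^2/L(t_j)$, which proves (\ref{eq:row}).

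\medskip\noindent\emph{The column inequality.}
Put $\zeta_j=\E[h_j\cdot\bs]/N$, so that $|\bar z-\sqrt{N/M}\,\zeta|\le\varepsilon$. Let $\boldsymbol m_\tau=\E[\bs|\mathcal G_\tau]$, and let $\Pi'_j$ project onto the span of $v_1,\dots,v_j$. The padding is uncorrelated with $\bs$. Together with (\ref{eq:orth}), this gives
\[
\zeta_j=\int_{j-1}^j\Bigl(c(\tau)+\frac1N\E\bigl[\boldsymbol b'_\tau\cdot(1-\Pi'_j)\boldsymbol m_\tau\bigr]\Bigr)d\tau .
\]
The coordinates of $\Pi'_j\boldsymbol m_\tau/\sqrt N$ are $\E[a_k|\mathcal G_\tau]$, $k\le j$. They form a vector within $\varepsilon$ of $(\bar a_k)_{k\le j}$. Hence
\[
0\le\frac1N\E|(1-\Pi'_j)\boldsymbol m_\tau|^2\le w(\tau):=q(\tau)-t_j+2\varepsilon .
\]
Put $q^+=\min(q+2\varepsilon,1)$, so that $q^+\ge t_j$ on $(j-1,j)$. Since $L(t)+t$ is nonincreasing,
\[
L(q^+)+w\le L(t_j)+2\varepsilon\le(1+2\varepsilon/\eta)L(t_j).
\]
Write $\rho^2=\E|\boldsymbol b'|^2/N$. The Cauchy--Schwarz inequality gives
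\[
\zeta_j^2\le\int_{j-1}^j(|c|+\rho\sqrt w)^2d\tau\le\int_{j-1}^j\Bigl(\frac{c^2}{L(q^+)}+\rho^2\Bigr)\bigl(L(q^+)+w\bigr)d\tau .
\]
Since $\kappa$ is at most Lebesgue measure, replacing $q^+$ by $q$ changes $\int c^2/L(q^+)\,d\tau$ by at most $2\varepsilon/\eta$. Summing over $j$ yields
\begin{equation}\label{eq:col}
\sum_j\frac{\zeta_j^2}{L(t_j)}\le\Bigl(1+\frac{2\varepsilon}\eta\Bigr)\Bigl(\int\frac{d\kappa}L+\frac{2\varepsilon}\eta+\frac1N\E\int|\boldsymbol b'|^2d\tau\Bigr).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Equations (\ref{eq:budget}), (\ref{eq:row}) and (\ref{eq:col}) give
\[
C_\eta(\nu,\kappa)\le\alpha+O(\varepsilon)+o(1),
\]
with a constant that depends only on $\eta,K,\alpha,R$. The true field $X^*=(A\bs)_\mu/\sqrt N$ satisfies $\E\,d(y,f(X^*))\le D$. On the other hand, $B_1+V=\sum_k\bar a_k\tilde g_k^\mu+\sum_j\bar z_j\hat u_j$. Comparison with (\ref{eq:field}) gives
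\[
\|X^*-B_1-V\|_2\le(K+1)\varepsilon+\sqrt{T/M},
\]
where the last term comes from the padding.

Replace $V$ by the $V'$ of Lemma \ref{lem:trunc}. The new cost $C$ is at most $\alpha+O(\varepsilon)+o(1)$. The new field is within $O(\eta^{1/4})+O(\varepsilon)+o(1)$ of $X^*$ in $L^2$, so Lemma \ref{lem:basic} controls its distortion. Let $M\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. Lemma \ref{lem:reg} gives $I(U,D)\le\alpha$. \hfill$\square$

\subsection{The cost as a matching problem}

To attain the bound, we rewrite (\ref{eq:C}) as a schedule. A \emph{packet} $p=(t_p,t'_p,x_p,z_p)$ represents a correction of size $x_p$ that is decided at time $t_p$ and queried at time $t'_p\ge t_p$. The signs supply the part $z_p$. The remainder must come from a favorable fluctuation of the matrix during the waiting time.

\begin{lemma}\label{lem:match}
Let $\nu$ and $\kappa$ be finitely supported in $[0,1)$. There is a finite family of packets with the following properties. Each has $x_p>0$, each $t'_p$ is either $1$ or an atom of $\kappa$, and $x_p=z_p$ whenever $t_p=t'_p$. Moreover, for every $t$,
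\[
\sum_{p:\,t_p=t}x_p^2=\nu(\{t\}),\qquad\sum_{p:\,t'_p=t}z_p^2\le R\kappa(\{t\}),\qquad
\frac12\sum_{p:\,t_p<t'_p}\frac{(x_p-z_p)^2}{t'_p-t_p}=C(\nu,\kappa).
\]
\end{lemma}

\begin{proof}
List the atoms of $\nu+\kappa$ in increasing order as $t_k$, and put $e_k=(\nu-R\kappa)(\{t_k\})$. Then $2C$ is the maximum of $\sum_ke_k/L(t_k)$ over the compact set of nonincreasing sequences $\ell(t_k)\in[0,\infty]$. Take a maximizer, and divide the indices into maximal blocks on which $\ell$ is constant.

Consider a block with $\ell<\infty$. We can raise $\ell$ slightly on any initial segment of the block. Hence $\sum e_k/L(t_k)^2\ge0$ on every such segment. If $\ell>0$, we can also lower it on the whole block, so the total sum is zero. If $\ell=0$, we append the point $t=1$, with $L(1)=0$, and give it the mass needed to balance $R\kappa/L^2$ against $\nu/L^2$. In either case, the monotone coupling $\pi(t,t')$ of $\nu/L^2$ with $R\kappa/L^2$ on the block is supported on $t\le t'$.

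For each pair with $\pi(t,t')>0$, create a packet with $x=L(t)\sqrt\pi$ and $z=L(t')\sqrt\pi$. The mass conditions hold. Since $L(t)-L(t')=t'-t$, we have
\[
\sum\frac{(x-z)^2}{t'-t}=\sum\pi(t,t')\bigl(L(t)-L(t')\bigr)=\sum_{\rm block}\frac{e_k}{L(t_k)} .
\]

Finally, consider a block with $\ell=\infty$. We can lower $\ell$ to an arbitrarily large finite value on any final segment of the block. Hence $\sum e_k\le0$ on every such segment. Working from the right, we can therefore match all the mass of $\nu$ in the block with mass of $R\kappa$ at the same or later points. This gives packets with $x=z$, which cost nothing.
\end{proof}

\subsection{An encoder that attains the bound}\label{sec:ach}

We prove Theorem \ref{th:main}(b). By Lemma \ref{lem:reg}, we may start from processes with $y\sim U$, with $\Delta<D$, and with cost arbitrarily close to $I(U,D)$.

\medskip\noindent\emph{Discretization.}
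Fix $\delta$ so small that the displacement $V'$ of Lemma \ref{lem:trunc} still has distortion below $D$. Put $\eta=\delta^2$.

For a large integer $J$, let $\tau_j=j/\sqrt J$, $0\le j\le J$. Let $w_j$ be the increment of $W$ over $[\tau_{j-1},\tau_j]$, normalized to unit variance, and put $c_j=\E[w_js]$. Write $m_j$ and $q_j$ for the values of $m$ and $q$ at $\tau_j$, except that $m_J=s$ and $q_J=1$. Put $m_{-1}=q_{-1}=0$. As $J\to\infty$, the local averages of $c$ converge to $c$ in $L^2$, and $q$ is continuous almost everywhere. So $\sum_jc_j^2\delta_{q_{j-1}}$ converges weakly to $\kappa$. The convergence is uniform on final intervals, because $\kappa$ has no atoms. Note that $c_j=0$ whenever $q_{j-1}=q_j$.

Next choose a finite grid $0=t_0<t_1<\dots$ ending at $1$, which contains $1-\delta$ and all the $q_j$, and whose open cells have small $\nu$-mass. Move the mass of each $(t_{k-1},t_k]$ to $t_k$. These two discretizations change $C_\eta$ arbitrarily little. Now apply Lemma \ref{lem:trunc} to the discrete measures, and rename $V'$ as $V$. We obtain measures without mass at $1$ whose cost $C$ exceeds $I(U,D)$ by an arbitrarily small amount. Lemma \ref{lem:match} supplies packets for them. The \emph{stage} of a packet is the last $j$ with $q_j=t'_p$.

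\medskip\noindent\emph{The scalar model.}
Put $a_k=\sqrt{t_k-t_{k-1}}$ and $n_k=(B_{t_k}-B_{t_{k-1}})/a_k$. A variable of squared norm $\sum_px_p^2$ can be written as $\sum_px_pu_p$ with orthonormal $u_p$: adjoin independent standard Gaussians to it and rotate. Apply this to $V_0$ and to each $V_{t_k}-V_{t_{k-1}}$, and likewise to each $m_j-m_{j-1}$. We obtain orthonormal families $(u_p)$ and $(v_k)$ with
\[
V=\sum_px_pu_p,\qquad s=\sum_ka_kv_k .
\]
Here $u_p$ is known at row time $t_p$, and $v_k$ is known at stage $j$ if $q_{j-1}<t_k\le q_j$.

For the packets of a stage $j<J$, put $\theta_p=z_p/(\sqrt R\,c_{j+1})$, so that $|\theta|\le1$. Define the vector $(w_p)=\theta w_{j+1}+(1-\theta\theta^\top)^{1/2}\chi$, where $\chi$ is a new standard Gaussian vector. The $w_p$ are independent standard Gaussians, independent of what is known at stage $j$, and $\sqrt R\,\E[w_ps]=z_p$.

Finally, spread the missing part of each correction over its waiting time:
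\[
b_k=a_k\sum_{p:\ t_p<t_k\le t'_p}\frac{x_p-z_p}{t'_p-t_p}\,u_p .
\]
This variable is known at time $t_{k-1}$, and
\begin{equation}\label{eq:model}
\sum_ka_k(n_k+b_k)+\sum_pz_pu_p=B_1+V=X,\qquad\frac12\sum_k\E b_k^2=C .
\end{equation}

Each $n_k$, and each group of $w_p$, is independent of its past. We can therefore reproduce the joint laws by writing $u_p$ as a function of $y$, of the $n_k$ with $t_k\le t_p$, and of independent uniform coins. Similarly, $v_k$ and $s$ are functions of the earlier $w_p$ and of coins. We approximate these functions in $L^2$ by step functions with finitely many steps, keeping $s\in\{\pm1\}$.

\medskip\noindent\emph{The encoder.}
The encoder applies these functions to every row and column, using independent coins, and pads the answers itself. At stage $j=0,\dots,J$ it does the following.
\begin{itemize}
\item For each $k$ with $q_{j-1}<t_k\le q_j$, in increasing order, it queries the vector $(v_k^i)_i$, orthonormalized against the earlier ones. It sets $n_k^\mu=\tilde g_k^\mu-b_k^\mu$.
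\item If $j<J$, then for each packet of stage $j$ it queries $(u_p^\mu)_\mu$, orthonormalized in the same way. It sets $w_p^i=\tilde h_p^i$.
\end{itemize}
It then outputs $\bs=(s^i)_i$. This encoder is practical. For the analysis we append the last query required in (\ref{eq:field}).

Let $\tP$ be the law under which the $n_k^\mu$, rather than the $\tilde g_k^\mu$, are independent standard Gaussians. Then $KL(\tP\|\Pr)=\frac12\sum_{k,\mu}\tilde\E(b_k^\mu)^2$. By (\ref{eq:model}), this is $M$ times a number arbitrarily close to $C$. Under $\tP$ the rows are independent, and so are the columns. The empirical second moments therefore concentrate near those of the scalar model.

In the scalar model, $(u_p)$ and $(v_k)$ are orthonormal. If $u_p$ is queried before $v_k$, then $t'_p<t_k$, and so $\E[u_p(n_k+b_k)]=0$. If $v_k$ is queried before $u_p$, then $\E[v_kw_p]=0$. At these values of the moments, neither orthonormalization nor removal of the padding has any effect. The coefficients in (\ref{eq:field}) are then $a_k$ and $z_p$, and the coefficient of the last query is zero. All these operations are continuous in the moments near these values. Hence $A\bs/\sqrt N$ is close in mean square to the vector whose $\mu$th entry is the left-hand side of the first identity in (\ref{eq:model}), evaluated in row $\mu$.

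We record this in a form that will be used again. Put $d_r(y,x)=\max_{|x'-x|\le r}d(y,f(x'))$. The field $X$ has a density, because $V$ is known at time $1-\delta$. So we can choose $r>0$ with $\E\,d_{2r}(y,X)<D-2r$. Next choose $\varepsilon_1>0$ with $25\varepsilon_1^2d_{\max}\le r^3$. Take the step functions fine enough, and truncate the entries of the above vector at a large level $\Lambda$. We obtain $\hat x\in[-\Lambda,\Lambda]^M$ such that
\begin{equation}\label{eq:good}
|A\bs/\sqrt N-\hat x|\le\varepsilon_1\sqrt M,\qquad\sum_\mu d_r(y^\mu,\hat x^\mu)\le M(D-r),
\end{equation}
except with $\tP$-probability $e^{-c_0M}$, for some $c_0>0$ and all large $M$. The exponential bound follows from Bernstein's inequality, since each variable is a Gaussian plus a bounded term. It holds for all messages with type in a neighborhood of $U$, since the expected moments are linear in the type.

By the choice of $\varepsilon_1$, every field vector within $5\varepsilon_1\sqrt M$ of $\hat x$ has distortion at most $MD$. Thus $\tP(\text{success})\to1$. By (\ref{eq:field}), success is determined by $\by$, the coins and the padded answers. Inequality (\ref{eq:ent}) now proves Theorem \ref{th:main}(b). \hfill$\square$

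\subsection{Averaging over the source}

We prove Theorem \ref{th:AB}. There are polynomially many types, and a type $U$ has probability $e^{-M\,KL(U\|P)+O(\ln M)}$. Part (a) therefore follows from Theorem \ref{th:main} by passing to convergent subsequences of types. The minimum is attained by Lemma \ref{lem:reg}. If $I(U,D)>0$, then messages whose types tend to $U$ fail with probability tending to one. This gives the first assertion of (b).

For the second assertion, suppose first that $I(U,D')=0$. The construction of \S\ref{sec:ach} can then be carried out with $\Delta\le(D+D')/2$ and with $C$ arbitrarily small. Replace every $x_p$ by $z_p$. This changes $V$ by at most $\sqrt{2C}$ in $L^2$, so the distortion stays below $D$ by Lemma \ref{lem:basic}. Now all the $b_k$ vanish and $\tP=\Pr$. Hence (\ref{eq:good}) holds with probability at least $1-e^{-c_0M}$ for types near $U$.

Choose $\alpha'$ with $\alpha<\alpha'<\alpha_A(D')$. On the compact set $\{U:KL(U\|P)\le\alpha'\}$ we have $I(U,D')=0$. So finitely many of the above encoders cover this set. The remaining types have total probability at most $e^{-M\alpha'+o(M)}$. It remains to amplify $c_0$, which we do by making $n$ trials.

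Before a trial, let $\Pi,\Pi'$ be the projections determined by all earlier queries. Draw a new Gaussian matrix $A^\circ$ and diagonal matrices $\Sigma_1,\Sigma_2$ of independent random signs. Put
\[
\tilde A=A^\circ+(1-\Pi)(A-A^\circ)(1-\Pi'),\qquad A'=\Sigma_1\tilde A\Sigma_2 .
\]
The matrix $A'$ is standard Gaussian, and independent of the past and of $(\Sigma_1,\Sigma_2)$. A product with $A'$ needs one query to $A$. Run the encoder on $A'$, obtaining $\bs'$ and $\hat x$. Test the candidate $\bs=\Sigma_2\bs'$ with one more query. After $n$ trials, output the best candidate.

Write $\hat s=\bs/\sqrt N$. Suppose that (\ref{eq:good}) holds for $(A',\bs')$, and that $\|A\|_{\rm op},\|\tilde A\|_{\rm op}\le K\sqrt M$. Since $(1-\Pi)(A-\tilde A)(1-\Pi')=0$, we have
\[
|A\hat s-\Sigma_1\hat x|\le2\varepsilon_1\sqrt M+|\Pi A\hat s|+|\Pi\Sigma_1\hat x|+2K\sqrt M\,|\Pi'\hat s| .
\]
Because $f$ is even, the trial succeeds if each of the last three terms is at most $\varepsilon_1\sqrt M$.

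Condition on the past and on the run with $A'$, and suppose that the known matrix $\Pi A$ has norm at most $K\sqrt M$. Each of the three terms is the norm of a vector of bounded dimension. The one-dimensional projections of these vectors are sums of independent random signs, with variance at most $\max(\Lambda^2,4K^2M/N)$. By Hoeffding's inequality and a net, each term exceeds $\varepsilon_1\sqrt M$ with probability at most $e^{-c_1M}$ for large $M$, where $c_1>0$ does not depend on $n$. Choose $K$ so that each operator norm bound fails with probability at most $e^{-M\alpha'}$. The failure probability on the covered types is then at most
\[
(n+1)e^{-M\alpha'}+(e^{-c_0M}+3e^{-c_1M})^n .
\]
Taking $n$ large completes the proof. \hfill$\square$

\section{Comparison with the Optimal Exponents}

\subsection{The state evolution criterion}

Let $\xi$ be a standard Gaussian variable, and let $Q$ be the distribution of $f(\xi)$. Suppose that
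\begin{equation}\label{eq:range}
0<D<\sum_{y,\ty}U(y)Q(\ty)d(y,\ty).
\end{equation}
Choose $\beta>0$ so that the test channel proportional to $Q(\ty)e^{-\beta d(y,\ty)}$ has mean distortion $D$ under $U$. Put
\[
\varphi_t(y,x)=\E\,e^{-\beta d(y,f(x+\sqrt{1-t}\,\xi))},\qquad
R_Q(U,D)=-\beta D-\sum_yU(y)\ln\varphi_0(y,0).
\]
Then $R_Q-R\ln2$ is the first-moment exponent for messages of type $U$. It corresponds to the second replica symmetric solution of \cite{HK}. Define
\[
S(t)=\sum_y\frac{U(y)}{\varphi_0(y,0)}\,\E\,\frac{[\partial_x\varphi_t(y,\sqrt t\,\xi)]^2}{\varphi_t(y,\sqrt t\,\xi)},\qquad
\psi(\gamma)=\E\tanh(\gamma+\sqrt\gamma\,\xi).
\]
The map $t\mapsto\psi(S(t)/R)$ is the state evolution of BP for the corresponding planted problem \cite{BKMMZ}. It stays on or above the diagonal exactly when
\[
R\le R_{\rm BP}(U,D):=\inf_{0<t<1}\frac{S(t)}{\psi^{-1}(t)} .
\]

\begin{theorem}\label{th:se}
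Under {\rm(\ref{eq:range})}, $I(U,D)\ge R_Q(U,D)-R\ln2$, with equality if and only if $R\le R_{\rm BP}(U,D)$. Moreover $R_{\rm BP}\ln2<R_Q$. In particular, $I(U,D)>0$ whenever $R\ln2\le R_Q(U,D)$.
\end{theorem}

\begin{proof}
Take processes of finite cost with $y\sim U$ and $\Delta\le D$. Let $G$ be as in Lemma \ref{lem:basic}, and put $X_t=B_t+\int_0^tG_r\,dr$ and $e_t=\partial_x\ln\varphi_t(y,X_t)$. Apply It\^o's formula to the bounded process $\ln\varphi_t(y,X_t)$. We may let $t\to1$, because $X_1$ has a density. The result is
\[
\frac12\int\frac{d\nu}{1-t}=R_Q+\delta_1,\qquad\delta_1=\beta(D-\Delta)+\frac12\E\int_0^1(G-e)^2dt\ge0 .
\]
Write $\frac12\int d\kappa/(1-t)=\ln2-\delta_2$, where $\delta_2\ge0$. Put
\[
S_\nu(t)=\int_{[0,t]}\frac{d\nu(r)}{(1-r)^2}=\E G_t^2,\qquad
\Gamma_\kappa(t)=\int_0^t\frac{d\kappa(r)}{(1-r)^2},\qquad
\omega=\frac{\ell\,(1-t)}{\ell+1-t}.
\]
The function $\omega$ is nonnegative and nonincreasing, and $1/L=1/(1-t)-\omega/(1-t)^2$. Hence
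\begin{equation}\label{eq:split}
\frac12\int\frac{d\nu-R\,d\kappa}L=R_Q-R\ln2+\delta_1+R\delta_2+\frac12\int_{[0,1)}\omega\,d(R\Gamma_\kappa-S_\nu).
\end{equation}
Letting $\ell\to0$ proves the inequality.

\emph{Equality for $R\le R_{\rm BP}$.} Given $y$, tilt Wiener measure by $e^{-\beta d(y,f(X_1))}$. The tilted path satisfies $dX=e\,dt+dB$, and $e$ is a martingale with $\E e_t^2=S(t)$. The choice $V=\int e\,dt$ gives $G=e$, $\Delta=D$, $\delta_1=0$ and $S_\nu=S$.

For the column process, observe a uniform sign $s$ through $s\tau$ plus a Brownian noise, and let $W$ be the innovation process. Then $dm=(1-m^2)dW$, $q=\psi$ and $c=1-\psi$, so $\Gamma_\kappa=\psi^{-1}$. It\^o's formula for the binary entropy gives $\frac12\int_0^\infty(1-\psi)\,d\tau=\ln2$, that is, $\delta_2=0$. If $R\psi^{-1}\le S$, the last integral in (\ref{eq:split}) is nonpositive for every $L$. Equality follows.

\emph{Strict inequality for $R>R_{\rm BP}$.} Choose $t_0\in(0,1)$ with $S(t_0)<R\psi^{-1}(t_0)$. Suppose that a sequence of processes has cost tending to $R_Q-R\ln2$. Then $\delta_1,\delta_2\to0$.

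Fix $t_1\in(t_0,1)$. On $[0,t_1]$, the function $\partial_x\ln\varphi_t$ is bounded and Lipschitz in $x$. By Gronwall's inequality, $X$ approaches in $L^2$ the tilted path driven by the same $B$. So $\int_{t_0}^{t_1}S_\nu\,dt\to\int_{t_0}^{t_1}S\,dt$. Since $S_\nu$ is nondecreasing and $S$ is continuous, letting $t_1\downarrow t_0$ gives $\limsup S_\nu(t_0)\le S(t_0)$.

Next let $\tau_0$ be the first time at which $q\ge t_0$. Use $\theta=c/(1-q)$ on $[0,\tau_0]$ in (\ref{eq:expm}), and put $\gamma=\int_0^{\tau_0}\theta^2d\tau=\Gamma_\kappa(t_0)$. We compare two joint laws of a sign $\sigma$ and of $\mathcal G_{\tau_0}$: the true law, in which $\sigma=s$, and the law $\frac12\mathcal E_\sigma(0,\tau_0)\,d\Pr$. The relative entropy of the first with respect to the second is
\[
\ln2-H(s|\mathcal G_{\tau_0})-\frac12\int_0^{\tau_0}\frac{c^2}{1-q}\,d\tau\le\delta_2,
\]
by Lemma \ref{lem:basic}(a). Under the second law, half the log-likelihood ratio of $\sigma$ is $\int\theta\,dW+\int\theta^2m\,d\tau$. Given $\sigma$, this is Gaussian with mean $\sigma\gamma$ and variance $\gamma$, by Girsanov's theorem. So every estimator of $\sigma$ has mean squared error at least $1-\psi(\gamma)$ under that law. Under the true law, $m_{\tau_0}$ has error at most $1-t_0$. Pinsker's inequality gives $\psi(\gamma)\ge t_0-\sqrt{8\delta_2}$. Hence $\liminf\Gamma_\kappa(t_0)\ge\psi^{-1}(t_0)$.

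Take $\ell=\varepsilon$ on $[0,t_0]$, and let $\ell\to0$ beyond $t_0$. The last term of (\ref{eq:split}) is then at least
\[
\frac\varepsilon2\Bigl[\Bigl(1-\frac\varepsilon{1-t_0}\Bigr)R\,\Gamma_\kappa(t_0)-S_\nu(t_0)\Bigr].
\]
For a small fixed $\varepsilon$ this has a positive lower limit, which is a contradiction.

\emph{The gap.} The two optimal processes show that $\frac12\int_0^1S\,dt=R_Q$ and $\frac12\int_0^1\psi^{-1}dt=\ln2$. By (\ref{eq:range}), the function $d(y,f(\cdot))$ has a jump for some $y$ with $U(y)>0$. Near the jump, $|\partial_x\varphi_t|$ is of order $(1-t)^{-1/2}$ on an interval of length $\sqrt{1-t}$. So $S(t)$ grows at least like $(1-t)^{-1/2}$ as $t\to1$. In contrast, $1-\psi(\gamma)\le2e^{-\gamma/2}$, so $\psi^{-1}$ grows at most logarithmically. The inequality $R_{\rm BP}\psi^{-1}\le S$ is therefore strict near $t=1$. Integrating it gives $R_{\rm BP}\ln2<R_Q$.
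\end{proof}

\subsection{Application to binary sources}

Let $P=(1-p,p)$, and use the Hamming distortion. Assume that $0<D<p\le1/2$ and $0<R<H_2(p)-H_2(D)$, where $H_2$ is the binary entropy in bits. The optimal success exponent over all codes and encoders is \cite{CK}
\begin{equation}\label{eq:CK}
\alpha_B^*=\min_U\bigl\{KL(U\|P)+|R(U,D)-R|^+\ln2\bigr\},
\end{equation}
where $R(U,D)$ is the rate-distortion function. Theorem \ref{th:se} gives $I(U,D)\ge|R(U,D)-R|^+\ln2$, because $R_Q\ge R(U,D)\ln2$ under (\ref{eq:range}), and $R(U,D)=0$ otherwise.

\begin{corollary}\label{cor:bin}
{\rm(a)} Let $p=1/2$. Let $f(x)=1$ for $|x|<k$ and $f(x)=0$ otherwise, where $\Pr(|\xi|<k)=1/2$. Then $R_{\rm BP}(P,D)>0$, and $\alpha_B(D)=\alpha_B^*$ for all $R\le R_{\rm BP}(P,D)$.

\noindent{\rm(b)} Let $p<1/2$. Then $\alpha_B(D)>\alpha_B^*$ for every transfer function admitted in \S2.
\end{corollary}

\begin{proof}
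(a) The window function has a nonzero second Hermite coefficient, so $S(t)/t$ is bounded away from zero. Also $\psi^{-1}(t)\sim t$ as $t\to0$, and $S/\psi^{-1}\to\infty$ as $t\to1$. Hence $R_{\rm BP}>0$. For $R\le R_{\rm BP}$, Theorem \ref{th:se} gives $I(P,D)=(1-H_2(D)-R)\ln2$, which equals $\alpha_B^*$.

(b) Define $p^*\in(D,p)$ by $H_2(p^*)-H_2(D)=R$. As a function of $U(1)$, the expression minimized in (\ref{eq:CK}) decreases strictly up to $p^*$. It is linear and strictly increasing on $[p^*,1-p^*]$, and it increases thereafter. So $\alpha_B=\alpha_B^*$ would force $I(U^*,D)=0$ for $U^*=(1-p^*,p^*)$. But (\ref{eq:range}) holds for $U^*$, and $R_Q(U^*,D)\ge R\ln2$. This contradicts Theorem \ref{th:se}.
\end{proof}

For biased sources, the optimal success exponent found in \cite{HK} for exhaustive search is therefore out of reach of every encoder with $o(M)$ queries.

\subsection{Application to the recovery of a planted vector}

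Let $\bs^*$ be uniform in $\{\pm1\}^N$. Let $\by$ be the output of a memoryless channel $\mathcal W(y|\ty)>0$ with input $\tilde{\by}(\bs^*)$. Put $\mathcal W_*(y)=\max_{\ty}\mathcal W(y|\ty)$, and define $I$ from the distortion $d(y,\ty)=\ln[\mathcal W_*(y)/\mathcal W(y|\ty)]$.

\begin{corollary}
Among algorithms that know $\by$ and make $o(M)$ queries to $A$, the best exponent of the probability of outputting $\bs^*$ is
\[
R\ln2+\inf_{U,\ D>0}\Bigl\{\sum_yU(y)\ln\frac{U(y)}{\mathcal W_*(y)}+D+I(U,D)\Bigr\}.
\]
It is approached by practical algorithms.
\end{corollary}

\begin{proof}
Summing over $\bs^*$ and $\by$, the probability of recovery equals
\[
2^{-N}\sum_{\by}\prod_\mu\mathcal W_*(y^\mu)\ \E\,e^{-d(\by,\tilde{\by}(\bs))}.
\]
Here $\bs$ is the output of the algorithm for a fixed $\by$ and an independent Gaussian matrix. The last expectation is at least $e^{-MD}$ times the success probability at distortion $D$. It is at most the sum, over $1\le n\le1+d_{\max}/\varepsilon$, of $e^{-M(n-1)\varepsilon}$ times the success probability at distortion $n\varepsilon$. Sum over types, apply Theorem \ref{th:main}, and let $\varepsilon\to0$.
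\end{proof}

\section{Summary}

We have determined the success exponent of Gaussian perceptron codes for encoders that use $o(M)$ matrix--vector products. For even transfer functions we have also determined the failure exponent at its points of continuity. Both follow from the single functional (\ref{eq:C}), and both are approached with $O(MN)$ operations. The functional is a waiting cost: a correction of size $x-z$ that the signs cannot supply costs $(x-z)^2/2$, divided by the time for which its query can be postponed. The resulting exponent equals the first-moment exponent exactly up to the rate $R_{\rm BP}$.

The results concern averages over the code ensemble, and the average success probability may be dominated by atypical matrices. The success exponent of a typical fixed code, which governs the running time of search by repeated trials, is not determined here. Nor do our bounds apply to algorithms that read the whole matrix.

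\end{document}
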